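\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ehat}{\widehat{\mathcal{E}}}
\DeclareMathOperator{\diag}{diag}

\title{Local Stability and Stabilization of\\ Quadratic-Bilinear Systems using a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic-bilinear (QB) systems can be stabilized on an ellipsoid by linear state feedback whenever a linear matrix inequality (LMI) due to Enayati Kafshgarkolaei and Hemati is feasible. Their proof embeds the closed loop in a family of uncertain linear systems and invokes Petersen's Lemma. In this paper, we give a simpler proof. At one explicit vector, the quadratic form of the LMI equals the derivative of the Lyapunov function plus a term that is nonnegative on the ellipsoid by the Cauchy--Schwarz inequality. No uncertainty model, Schur complement, or completion of squares is needed. One block of the LMI is misprinted in transposed form in the original statement. We prove the theorem for the LMI that the original proof derives, and show with a two-state example that the misprinted version is false.
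\end{abstract}

\noindent\textit{Key words:} Quadratic-Bilinear Systems, Region of Attraction, Lyapunov Function, Linear Matrix Inequality

\section{Introduction}

Quadratic-bilinear (QB) systems add two kinds of terms to a linear control system: products of two states, and products of a state with an input. Reduced-order models of fluid flows are a typical source. Stability of such a model is often only local, so a feedback design should come with an explicit set of initial states on which it is guaranteed to work.

Ellipsoids are a convenient choice for this set because they lead to linear matrix inequalities (LMIs). For bilinear systems, Khlebnikov~\cite{Khlebnikov} obtained such conditions by regarding the state as a norm-bounded uncertainty and applying Petersen's Lemma~\cite{Petersen}. Str\"asser, Berberich, and Allg\"ower~\cite{Strasser} treated multi-input bilinear systems in discrete time, using matrix multipliers and the dualization lemma. For quadratic systems, ellipsoidal conditions were given by Valm\'orbida, Tarbouriech, and Garcia~\cite{Valmorbida}, and by means of quadratic constraints in~\cite{Kalur,Liao}.

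Recently, Enayati Kafshgarkolaei and Hemati~\cite[Theorem~1]{EH} established a synthesis LMI that handles quadratic and bilinear terms together. Theirs is the only earlier proof of this theorem that we know. It pads the gain to a square matrix, passes to a state-dependent matrix inequality, and factors the nonlinearity through a $2n^2\times 2n$ uncertainty built from Kronecker products and a matrix square root, where $n$ is the state dimension. It then computes the norm of the uncertainty, applies Petersen's Lemma, and takes a Schur complement. Only the easy half of the lemma is needed, and it can be replaced by a completion of squares of the kind used in energy estimates for bilinear systems~\cite{Redmann}. Even so, one must bound the cross terms and then match the resulting bound to the block matrix in the LMI.

In this paper, we remove all of these steps. We evaluate the LMI at a vector for which its off-diagonal blocks reproduce the cross terms \emph{exactly}. The result is the identity~\eqref{eq:identity}, from which the synthesis theorem (Theorem~\ref{thm:synthesis} in Section~\ref{sec:main}) and its analysis counterpart (Corollary~\ref{cor:analysis}) follow by the Cauchy--Schwarz inequality. We state the LMI in the form derived in the proof in~\cite{EH}. The statement printed there has one block transposed (Remark~\ref{rem:misprint}), and Section~\ref{sec:counter} shows that it is false if read literally.

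The theorem is due to~\cite{EH}, and the general technique is classical. Evaluating an LMI along a trajectory and discarding a term of known sign is the usual S-procedure argument~\cite{Boyd,Kalur,Liao}. The Cauchy--Schwarz bound that we use appears, for example, in~\cite[Lemmas~3 and~4]{Liao}. Our contribution is the choice of vector, and the identity that it produces.

\section{Background and Preliminaries}

Section~\ref{sec:qb} fixes notation for QB systems, and Section~\ref{sec:stab} states what is meant by stabilization inside an ellipsoid.

\subsection{Quadratic-Bilinear Systems}
\label{sec:qb}

We study the system
\begin{equation}
\dot x = Ax + H(x\otimes x) + \sum_{j=1}^m D_j x u_j + Bu
\label{eq:qb}
\end{equation}
with state $x\in\R^n$ and input $u\in\R^m$. Here $H=\begin{bmatrix}H_1&\cdots&H_n\end{bmatrix}$, the matrices $A$, $H_i$, $D_j$ lie in $\R^{n\times n}$, and $B\in\R^{n\times m}$. Since $H(x\otimes x)=\sum_{i} x_iH_ix$, the two nonlinear terms have the same form, and~\eqref{eq:qb} reads
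\begin{equation}
\dot x = Ax+Bu+\sum_{k=1}^{n+m} w_kF_kx,
\qquad
w:=\begin{bmatrix}x\\u\end{bmatrix},
\qquad
(F_1,\dots,F_{n+m}):=(H_1,\dots,H_n,D_1,\dots,D_m).
\label{eq:compact}
\end{equation}
The conventions in~\cite{EH} that $H$ is symmetric and that $m<n$ will not be needed.

\subsection{Local Stability of an Equilibrium Point}
\label{sec:stab}

For $P=P^\top\succ0$, set
\begin{equation}
V(x)=x^\top P^{-1}x,\qquad \ehat=\{x\in\R^n: V(x)\le1\}.
\label{eq:V}
\end{equation}
A gain $K\in\R^{m\times n}$ \emph{stabilizes}~\eqref{eq:qb} \emph{inside} $\ehat$ if, under $u=Kx$, the origin is Lyapunov stable and every solution starting in $\ehat$ remains in $\ehat$ and tends to the origin. In that case $\ehat$ lies in the region of attraction of the closed loop. We write $\dot V(x)$ for the derivative of $V$ along the closed-loop vector field, and call $V$ a \emph{Lyapunov function inside} $\ehat$ if $\dot V<0$ on $\ehat\setminus\{0\}$. The vector field is polynomial, so solutions are unique and can be continued for as long as they remain bounded.

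\section{Stabilizing Controller Synthesis and Local Stability Analysis}
\label{sec:main}

We first prove the synthesis result, and then specialize it to systems without inputs. As usual~\cite{Boyd}, the gain is parametrized by $Y=KP$.

\begin{theorem}[{\cite[Theorem~1]{EH}, corrected as in Remark~\ref{rem:misprint}}]
\label{thm:synthesis}
Suppose that $\varepsilon>0$, $P=P^\top\succ0$, and $Y\in\R^{m\times n}$ satisfy
\begin{equation}
L:=\left[\begin{array}{c|cc}
AP+PA^\top+BY+Y^\top B^\top+\varepsilon\sum\limits_{i=1}^n H_iPH_i^\top+\varepsilon\sum\limits_{j=1}^m D_jPD_j^\top & P & Y^\top\\[8pt] \hline
P & -\varepsilon I_n & 0\\
Y & 0 & -\varepsilon I_m
\end{array}\right]\prec0 .
\label{eq:lmi}
\end{equation}
Then $K=YP^{-1}$ stabilizes the QB system~\eqref{eq:qb} inside $\ehat$, and $V$ is a Lyapunov function for the closed loop inside $\ehat$. Moreover, there is an $\alpha>0$ such that $V(x(t))\le e^{-\alpha t}V(x(0))$ for all $x(0)\in\ehat$ and $t\ge0$.
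\end{theorem}

\begin{proof}
Fix $x\in\ehat$, let $u=Kx$, and define
\[
z:=P^{-1}x,\qquad \xi_k:=z^\top F_kx\quad(k=1,\dots,n+m).
\]
By~\eqref{eq:compact}, $\dot V(x)=2z^\top\dot x=2z^\top(Ax+Bu)+2w^\top\xi$. Since $Pz=x$ and $Yz=u$, multiplying out the blocks of $L$ gives
\begin{align}
\begin{bmatrix}z\\ \xi\end{bmatrix}^\top L\begin{bmatrix}z\\ \xi\end{bmatrix}
&=2z^\top(Ax+Bu)+2w^\top\xi+\varepsilon\sum_k\left(z^\top F_kPF_k^\top z-\xi_k^2\right)\nonumber\\
&=\dot V(x)+\varepsilon\sum_k z^\top F_k\left(P-xx^\top\right)F_k^\top z .
\label{eq:identity}
\end{align}
The last sum is nonnegative, because $xx^\top\preceq P$ by the Cauchy--Schwarz inequality: for every $v\in\R^n$,
\[
(v^\top x)^2=(v^\top Pz)^2\le(v^\top Pv)(z^\top Pz)=(v^\top Pv)\,V(x)\le v^\top Pv .
\]
As $L\prec0$, there is an $\alpha>0$, independent of $x$, with $L\preceq-\diag(\alpha P,0)$. Hence~\eqref{eq:identity} yields
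\[
\dot V(x)\le-\alpha z^\top Pz=-\alpha V(x)\qquad\text{for all }x\in\ehat .
\]

The rest is routine. A solution cannot leave $\ehat$, since at the last time in $\ehat$ before reaching an exterior point it would have $V=1$ and $\dot V\ge0$. A solution starting in $\ehat$ is therefore bounded and exists for all $t\ge0$, and $e^{\alpha t}V(x(t))$ is nonincreasing. This gives both stability and convergence.
\end{proof}

The analysis result is the case without inputs.

\begin{corollary}[{\cite[Corollary~1]{EH}}]
\label{cor:analysis}
Suppose that $\varepsilon>0$ and $P=P^\top\succ0$ satisfy
\begin{equation}
\begin{bmatrix}
AP+PA^\top+\varepsilon\sum_{i=1}^n H_iPH_i^\top & P\\ P&-\varepsilon I_n
\end{bmatrix}\prec0 .
\label{eq:lmi0}
\end{equation}
Then $\ehat$ is an invariant subset of the region of attraction of the origin for $\dot x=Ax+H(x\otimes x)$, and $V$ is a Lyapunov function inside $\ehat$.
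\end{corollary}

\begin{proof}
Take $B$, $D_j$, and $Y$ to be zero. Then $L$ is block diagonal, and its blocks are the matrix in~\eqref{eq:lmi0} and $-\varepsilon I_m$. Apply Theorem~\ref{thm:synthesis}.
\end{proof}

\begin{remark}
\label{rem:misprint}
In~\cite{EH}, $Y$ is padded with zero rows to $\tilde Y=\left[\begin{smallmatrix}Y\\0\end{smallmatrix}\right]\in\R^{n\times n}$. The LMI printed there has the same upper-left block as~\eqref{eq:lmi}, lower-right block $-\varepsilon I_{2n}$, and upper-right block $\begin{bmatrix}P&\tilde Y\end{bmatrix}$. The accompanying proof, however, applies Petersen's Lemma with a factor $N$ for which $N^\top N=P^2+\tilde Y^\top\tilde Y$. The upper-right block that it derives is therefore $\begin{bmatrix}P&\tilde Y^\top\end{bmatrix}$. With this block the LMI reads $\diag(L,-\varepsilon I_{n-m})\prec0$, which is equivalent to~\eqref{eq:lmi}. Thus Theorem~\ref{thm:synthesis} contains the full intended statement. Corollary~\ref{cor:analysis} is unaffected by the misprint.
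\end{remark}

\begin{remark}
Strictness of~\eqref{eq:lmi} was used only to find $\alpha$. For a prescribed rate $\alpha>0$, the same proof gives all the conclusions of Theorem~\ref{thm:synthesis} under the nonstrict condition $L+\diag(\alpha P,0)\preceq0$. This is the decay-rate result of~\cite[Remark~2]{EH}, with the same block corrected.
\end{remark}

\section{Illustrative Examples}

Both examples can be checked by hand. The first displays the identity in the simplest case, and the second shows that the correction in Remark~\ref{rem:misprint} is necessary.

\subsection{Local Stability Analysis: A Scalar Quadratic System}

Let $\dot x=-x+x^2$, and take $\varepsilon=1$ and $P=p>0$. Then $z=x/p$ and $\xi=x^2/p$, and~\eqref{eq:identity} becomes
\[
\begin{bmatrix}z\\ \xi\end{bmatrix}^\top
\begin{bmatrix}-p&p\\p&-1\end{bmatrix}
\begin{bmatrix}z\\ \xi\end{bmatrix}
=\dot V(x)+z^2\,(p-x^2).
\]
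The matrix is negative definite exactly when $p<1$. Corollary~\ref{cor:analysis} therefore certifies every interval $[-\sqrt p,\sqrt p]$ with $p<1$. No larger symmetric closed interval lies in the region of attraction, because $x=1$ is an equilibrium.

\subsection{Stabilizing Controller Synthesis: A Two-State Counterexample to the Misprinted LMI}
\label{sec:counter}

Let $n=2$, $m=1$, $H=0$, $B=0$, and
\[
A=\begin{bmatrix}-6&0\\0&-2\end{bmatrix},\qquad
D_1=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
P=I_2,\qquad Y=\begin{bmatrix}0&3\end{bmatrix},\qquad\varepsilon=1 .
\]
The upper-left block of the LMI is $\diag(-12,-3)$. With the printed upper-right block $\begin{bmatrix}P&\tilde Y\end{bmatrix}$, the quadratic form at $(z,a,b)\in\R^2\times\R^2\times\R^2$ is
\[
-12z_1^2-3z_2^2+2z^\top a+6z_1b_2-\|a\|^2-\|b\|^2
=-2\|z\|^2-\|a-z\|^2-b_1^2-(b_2-3z_1)^2 .
\]
This form is negative definite, so the printed LMI holds. However, the feedback $u=3x_2$ gives
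\[
\dot x_1=-6x_1,\qquad \dot x_2=-2x_2+3x_2^2,
\]
which has the equilibrium $(0,2/3)$ in the interior of the unit disc $\ehat$. The gain therefore does not stabilize the system inside $\ehat$. The correct LMI~\eqref{eq:lmi} rejects these data: at $z=(0,1)$ and $\xi=(0,0,1)$, the quadratic form of $L$ equals $-3+6-1=2>0$.

\section{Conclusions}

We have proved the stabilization theorem of Enayati Kafshgarkolaei and Hemati, with its misprinted block corrected, from the identity~\eqref{eq:identity} and the inequality $xx^\top\preceq P$ on the ellipsoid. The same argument gives their analysis and decay-rate results. The identity also accounts for the form of the LMI. Its off-diagonal blocks generate the nonlinear part of $\dot V$, and its $\varepsilon$-terms would cancel exactly if $P$ were replaced in them by $xx^\top$.

\begin{thebibliography}{9}

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
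\newblock \emph{Linear Matrix Inequalities in System and Control Theory}.
\newblock SIAM, 1994.

\bibitem{EH}
A.~Enayati~Kafshgarkolaei and M.~S. Hemati.
\newblock Local stability and stabilization of quadratic-bilinear systems using Petersen's Lemma.
\newblock arXiv:2503.21040, 2025.

\bibitem{Kalur}
A.~Kalur, T.~Mushtaq, P.~Seiler, and M.~S. Hemati.
\newblock Estimating regions of attraction for transitional flows using quadratic constraints.
\newblock \emph{IEEE Control Systems Letters}, 6:482--487, 2021.

\bibitem{Khlebnikov}
M.~V. Khlebnikov.
\newblock Quadratic stabilization of bilinear control systems.
\newblock \emph{Automation and Remote Control}, 77(6):980--991, 2016.

\bibitem{Liao}
S.-C. Liao, M.~S. Hemati, and P.~Seiler.
\newblock Quadratic constraints for local stability analysis of quadratic systems.
\newblock In \emph{Proceedings of the 61st IEEE Conference on Decision and Control}, 2022. arXiv:2209.03565.

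\bibitem{Petersen}
I.~R. Petersen.
\newblock A stabilization algorithm for a class of uncertain linear systems.
\newblock \emph{Systems \& Control Letters}, 8(4):351--357, 1987.

\bibitem{Redmann}
M.~Redmann.
\newblock Energy estimates and model order reduction for stochastic bilinear systems.
\newblock arXiv:1804.01857, 2018.

\bibitem{Strasser}
R.~Str\"asser, J.~Berberich, and F.~Allg\"ower.
\newblock Control of bilinear systems using gain-scheduling: Stability and performance guarantees.
\newblock arXiv:2304.04486, 2023.

\bibitem{Valmorbida}
G.~Valm\'orbida, S.~Tarbouriech, and G.~Garcia.
\newblock State feedback design for input-saturating quadratic systems.
\newblock \emph{Automatica}, 46(7):1196--1202, 2010.

\end{thebibliography}

\end{document}
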